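# A sharp threshold for identifying RNA conformational kinetics from chemical probing with generic reactivities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chemical probing experiments at steady state are used to infer RNA structures and their populations. We show that they can also determine the rates at which the structures interconvert, although a read carries no time information and reveals at most one adduct. We model the molecule as a stationary irreducible Markov chain on $K\ge2$ conformations, exposed to a constant concentration of a reagent that does not perturb it. A *channel* is a choice of dose and primer. For every such chain and almost every set of reactivity profiles, $K+1$ channels determine the populations and the unordered pair of fluxes between any two conformations, among all models with at most $K$ conformations. Under detailed balance they determine every rate constant. The reads must cover enough sites, and $K^2-K+1$ sites suffice for any $K+1$ doses with a single primer. The threshold is sharp: with $K$ channels and generic unconstrained profiles, every nearby rate matrix fits the data exactly, however long the molecule. The proof combines functional transcendence with the monodromy of the eigenvalues of the killed chain.

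chemical mapping | RNA dynamics | identifiability | Markov-modulated Poisson process | Ax–Schanuel theorem

---

Small molecules that react with flexible nucleotides are a standard means of examining RNA structure (1). In SHAPE-Seq, reverse transcriptase (RT) stops at the first adduct that it meets, and the stops are counted by sequencing. Aviran et al. (2, 3) gave a probabilistic model of this experiment in which all molecules share one reactivity profile and receive Poisson numbers of hits. Later work treated random priming (4) and mixtures of structures, using candidate structures (5), several mutations on one read (6–8), or a thermodynamic prior (9). These methods describe an ensemble by its members and their weights. They do not estimate how fast a riboswitch changes state or which intermediates it passes through. Such questions are usually addressed by time-resolved experiments (10).

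The reads nevertheless depend on kinetics, because a molecule that switches during the reaction is modified according to the time that it spends in each state. It is not clear that this dependence can be inverted. Every site brings $K$ unknown reactivities, and every channel contributes one number per site.

In this work, we find the exact number of channels at which inversion becomes possible for generic profiles. With $K$ channels, unconstrained profiles absorb any small change in the rates. With $K+1$ channels and enough sites, the model is globally identifiable, apart from a finite ambiguity in the directions of nonequilibrium fluxes and, when populations coincide, in the labeling of profiles. No sequence information, energy model, or list of candidate structures is used. The channels can be different doses in a fixed-primer assay or different primers at one dose. The result therefore also covers a single random-priming or mutational profiling experiment.

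## Modeling Conformational Exchange

As in ref. 2, sites are numbered $1,\dots,n$ in the direction traveled by RT. The conformation $Z_t\in\{1,\dots,K\}$ follows a stationary Markov chain with rate matrix $Q$ and positive *populations* $\pi$, so that $Q\mathbf 1=0$ and $\pi^TQ=0$. The *flux* from $a$ to $b\neq a$ is $J_{ab}=\pi_aQ_{ab}$. *Detailed balance*, which holds at thermodynamic equilibrium, means $J_{ab}=J_{ba}$. The *time reversal* $Q^*$ has the same populations and the transposed fluxes.

The reagent is held at a constant concentration $c$, the *dose*, for one unit of time. Site $k$ has a vector of positive reactivities $\theta_k=(\theta_{1k},\dots,\theta_{Kk})$, and we write $\Theta=(\theta_1,\dots,\theta_n)$. Given the trajectory, the sites are hit by independent Poisson processes with rates $c\,\theta_{Z_tk}$. In particular, hits do not affect the trajectory.

Let $L_a$ be the time spent in conformation $a$, and write $X=\operatorname{diag}(x)$. By the Feynman–Kac formula,

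$$\Phi_Q(x):=\mathbb E\,e^{-L\cdot x}=\pi^Te^{Q-X}\mathbf 1. \tag{1}$$

A set $I$ of sites is free of adducts with probability $\Phi_Q(c\sum_{k\in I}\theta_k)$.

Conformations may share reactivities at many sites. We therefore allow $\theta_k$ to be confined to a linear subspace $V_k\subseteq\mathbb R^K$ that contains a positive vector. "Almost every $\Theta$" refers to Lebesgue measure on the positive part of $\prod_kV_k$. A run of consecutive sites is *informative* if its subspaces together span $\mathbb R^K$.

Profiles are *unconstrained* if every $V_k=\mathbb R^K$, and then each single site is informative. Alternatively, each site could have one reactivity when paired and another when unpaired. A run is then informative when the $K$ paired/unpaired indicator patterns on it are affinely independent.

## Modeling the Sequencing Channels

A *channel* $j$ consists of a known dose $c_j>0$ and a *primer* $i_j$, the first site read. RT stops at the first adduct, or drops off naturally at site $k$ with probability $\gamma_k<1$. Priming and natural drop-off are independent of the adducts, and $\Gamma=(\gamma_k)$ is common to all channels. RT passes site $k$ with probability

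$$S_j(k)=\Phi_Q\big(c_j(\theta_{i_j}+\dots+\theta_k)\big)\prod_{l=i_j}^k(1-\gamma_l). \tag{2}$$

For $K=1$ and $i_j=1$ this is the model of ref. 2, with unnormalized reactivities. We always include an untreated control primed at site 1, and do not count it as a channel. It determines $\Gamma$, so each channel determines the first factor of Eq. **2**.

Put $S_j(i_j-1)=1$ and $S_j(n+1)=0$. If $N_{jk}$ reads stop at $k$, with $k=n+1$ denoting a complete fragment, the likelihood is

$$\mathcal L(Q,\Theta,\Gamma)=\prod_j\prod_{k=i_j}^{n+1}\big[S_j(k-1)-S_j(k)\big]^{N_{jk}}, \tag{3}$$

where the product includes the control.

Let $i_*$ be the last primer. Define $v_k=\theta_{i_*}+\dots+\theta_k$ and the *offsets* $p_j=\theta_{i_j}+\dots+\theta_{i_*-1}$. The data at a site $k\ge i_*$ are then the values at the unknown point $v_k$ of the functions

$$F_j(v)=\Phi_Q(x_j(v)),\qquad x_j(v)=c_j(v+p_j). \tag{4}$$

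## Identifiability of Rates and Reactivities

A *competitor* is a stationary model $(Q',\pi',\Theta',\Gamma')$ with at most $K$ conformations that has the same read distributions as the true model. It need not be irreducible or generic, satisfy detailed balance, or obey the constraints $V_k$. We write $W_{ab}=(J_{ab}-J_{ba})/(2\pi_a\pi_b)$.

**Theorem 1.** *Let $Q$ be any irreducible rate matrix on $K\ge2$ conformations. Take any $K+1$ distinct channels, with $\nu$ distinct primers, and put $r=K(K-1)+K(\nu-1)$. Assume that the sites from each primer up to, but not including, the next form an informative run. Assume also that sites $i_*,\dots,n$ contain $r+1$ disjoint informative runs. Then for almost every $\Theta$, every competitor has exactly $K$ conformations, which can be labeled so that the following hold.*

*(i) The occupation vector $L$ has the same law in both models, $\pi'=\pi$, and $\{J'_{ab},J'_{ba}\}=\{J_{ab},J_{ba}\}$ for all $a\ne b$.*

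*(ii) If $Q$ satisfies detailed balance, then $Q'=Q$. If $W_{ab}(W_{bf}+W_{fa})\neq0$ for all distinct $a,b,f$, as is the case for almost every $Q$, then $Q'=Q$ or $Q'=Q^*$.*

*(iii) If the populations are distinct, then $v'_k=v_k$ whenever the run $i_*,\dots,k$ is informative. For unconstrained profiles this gives $\theta'_k=\theta_k$ for all $k\ge i_*$.*

The ambiguity between $Q$ and $Q^*$ is unavoidable, because reversing time leaves $L$ unchanged.

Number the channels $0,\dots,K$. As $v$ varies, $(F_0(v),\dots,F_K(v))$ traces a hypersurface in $\mathbb R^{K+1}$, and each site supplies one point on it. The main step is to show that any small piece of this hypersurface determines both the occupation law and the parametrization by $v$.

Let $D(x)$ be the discriminant of the characteristic polynomial of $Q-X$. We call a family of channels *separated* if the polynomials $D(x_j(v))$ are pairwise coprime, and $p_i-p_j$ has distinct coordinates whenever $i\neq j$ and $c_i=c_j$. Lemma 1 in *SI Text* shows that the channels of Theorem 1 are separated for almost every $\Theta$.

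**Theorem 2.** *Let $Q$ be irreducible on $K\geq 2$ states and let channels $0,\dots,K$ be separated. Let $(Q',\pi')$ be a stationary chain on $K'\le K$ states, and let $p'_j\in\mathbb R^{K'}$. Suppose that a real-analytic map $g$ from a ball in $\mathbb R^K$ to $\mathbb R^{K'}$ satisfies*

$$\Phi_Q\big(c_j(v+p_j)\big)=\Phi_{Q'}\big(c_j(g(v)+p'_j)\big),\qquad 0\le j\le K. \tag{5}$$

*Then $K'=K$. After a relabeling, $g(v)+p'_j=v+p_j$ for all $j$, and identically in $x$,*

$$\det(X-Q')=\det(X-Q),\qquad \pi'^T(X-Q')^{-1}\mathbf 1=\pi^T(X-Q)^{-1}\mathbf 1. \tag{6}$$

*Outline of proof:* Both sides of Eq. **5** are weighted sums of exponentials of eigenvalues. There is one more equation than there are variables, so the two sides share a normal vector. A lemma of Ax turns this into the statement that the differences $g_a-g_b$ are algebraic functions. Unique factorization then matches the exponentials term by term. Finally, comparing two channels at infinity shows that $g$ is affine. Throughout, we use the fact that analytic continuation permutes the eigenvalues of different channels independently. The complete proof is in *SI Text*.

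*Proof of Theorem 1:* Fix reactivities before $i_*$ for which the channels are separated, and fix $K'\le K$. Let $\eta=(Q',\pi',p')$ collect the parameters that a competitor shares among the sites $k\geq i_*$. Its populations have $K'-1$ degrees of freedom. Its fluxes, which balance at each state, have $K'(K'-1)-(K'-1)$. Its offsets have at most $K'(\nu-1)$. Hence $\eta$ ranges over a semialgebraic set of dimension at most $r$.

Call $(\eta,v,v')$ *correct* if $K'=K$ and, after some relabeling, Eq. **6** holds and $v'+p'_j=v+p_j$ for all $j$. The last primer has offset zero in both models, so a correct triple has $v'=v$ and $p'=p$. Let $\mathcal B_\eta$ be the set of $v$ for which some $v'$, in place of $g(v)$, satisfies Eq. **5** although the triple is not correct.

Restrict the norms of $\eta,v,v'$ to be at most an integer $M$. The sets $\mathcal B_\eta$ then form a globally subanalytic family. We use three standard properties of this class (11): nonempty fibers admit a subanalytic choice function, subanalytic functions are analytic off a set of smaller dimension, and dimension obeys the usual bounds for fibers and projections.

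If $\mathcal B_\eta$ had interior, we could choose an incorrect $v'=g(v)$ analytically on a ball, contradicting Theorem 2. Thus $\dim\mathcal B_\eta\le K-1$, and

$$\dim\bigcup_\eta\mathcal B_\eta^{\,r+1}\le r+(r+1)(K-1)<(r+1)K. \tag{7}$$

Taking the union over $M$ and $K'$, we find that this set is null, and so is each unrestricted $\mathcal B_\eta$.

Let $k_0<\dots<k_r$ be the last sites of the disjoint informative runs. The linear map from $\prod_{k\ge i_*}V_k$ to $(v_{k_0},\dots,v_{k_r})$ is surjective, so almost every $\Theta$ avoids the set in Eq. **7**. Every competitor is then correct at some site, and hence satisfies Eq. **6**.

We now read off the rates. Replacing $x$ by $x+z\mathbf 1$ in Eq. **6** and integrating against $e^z$ around a large circle gives $\Phi_{Q'}=\Phi_Q$. The occupation laws therefore agree. For any matrix $A$ and large $|x_a|$,

$$\pi^T(X-A)^{-1}\mathbf 1=\sum_a\frac{\pi_a}{x_a}+\sum_{a,b}\frac{\pi_aA_{ab}}{x_ax_b}+\sum_{a,b,f}\frac{\pi_aA_{ab}A_{bf}}{x_ax_bx_f}+\cdots. \tag{8}$$

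The first two orders determine $\pi$, the diagonal of $Q$, and the sums $J_{ab}+J_{ba}$. The determinant in Eq. **6** determines the $2\times2$ principal minors, and hence the products $J_{ab}J_{ba}$. This proves (i) and the first claim of (ii).

By (i), $W'_{ab}=\pm W_{ab}$. For distinct $a,b,f$, the coefficient of $1/(x_ax_bx_f)$ in Eq. **8** is

$$2\pi_a\pi_b\pi_f\,(W_{ab}W_{bf}+W_{bf}W_{fa}+W_{fa}W_{ab})$$

plus terms that involve only $\pi$ and the symmetric part of $J$. If the sign on edge $ab$ differed from the other two, the bracket would change by $-2W_{ab}(W_{bf}+W_{fa})$. Under the condition in (ii), the signs thus agree on every triangle, and so $Q'\in\{Q,Q^*\}$. Each expression in that condition is a nonzero rational function of $Q$, as one sees by adding a small circulation around $a,b,f$ to positive symmetric fluxes. The condition therefore holds almost everywhere.

Finally, (i) shows that only finitely many $\eta$ occur in correct triples. If $i_*,\dots,k$ is informative, then for almost every $\Theta$ the point $v_k$ avoids their null sets $\mathcal B_\eta$. Every competitor is then correct at $k$. When the populations are distinct, $\pi'=\pi$ fixes the relabeling, which is consequently the same at all such sites. This proves (iii). ∎

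One channel fewer is not enough.

**Theorem 3.** *Let $Q$ be irreducible on $K\ge2$ conformations, and take at most $K$ channels and any $n$. For almost every unconstrained $\Theta$, every rate matrix $Q'$ sufficiently close to $Q$ admits positive reactivities $\Theta'$ that give exactly the same read distributions.*

*Proof:* Consider the map from $\Theta$ to all the numbers $\Phi_Q(c_j(\theta_{i_j}+\dots+\theta_k))$. Grouped by $k$, its Jacobian is block triangular. Block $k$ is the derivative in $v=\theta_k$ of at most $K$ functions of the form of Eq. **4**, with offsets $\theta_{i_j}+\dots+\theta_{k-1}$. By Lemmas 1 and 4(a) in *SI Text*, each block has full row rank for almost every $\Theta$. The whole Jacobian is then surjective. Because $\Phi_Q$ is analytic in $Q$ near an irreducible rate matrix, the implicit function theorem supplies $\Theta'$ near $\Theta$. ∎

## Results for Standard Protocols

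**Corollary 1.** *Let $Q$ be irreducible with $K\geq2$ distinct populations. For almost every unconstrained $\Theta$, every competitor satisfies (i), (ii), and $\Theta'=\Theta$ after relabeling, in each of these experiments:*

*(a) one primer at site 1 and any $K+1$ distinct doses, with $n\ge K^2-K+1$;*

*(b) one dose, with either priming at every site or mutational profiling of the whole molecule, with $n\ge2K^2+1$.*

In mutational profiling, we take site $k$ to be reported when it has an adduct or, independently, with background probability $\gamma_k$.

*Proof:* Part (a) is the case $\nu=1$. In (b), both readouts determine the probability that any given interval is free of adducts. Theorem 1 with primers $1,\dots,K+1$ has $r=2K^2-K$ and recovers $\theta_k$ for $k>K$. Applying it with the sites in reverse order recovers $\theta_k$ for $k\le n-K$. The distinct populations make the two labelings agree. ∎

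For example, every two-state chain satisfies detailed balance. Three doses and three sites with generic reactivities thus determine both rate constants of any two-state switch. The length in (a) is within one of the parameter count, because there are fewer equations than unknowns when $n<K^2-K$.

**Corollary 2.** *In experiment (a), consider the models with detailed balance, positive rates, $\pi_1<\dots<\pi_K$, unconstrained profiles, and $0<\gamma_k<1$. Collect $N$ independent reads per channel and control. For almost every true parameter, the maximizer of Eq. **3** over any compact set of such models containing that parameter in its interior is consistent and asymptotically normal at rate $N^{-1/2}$.*

*Proof:* By Corollary 1 and Fubini's theorem, almost every parameter is identifiable. In the coordinates $(\pi,J,\Theta,\Gamma)$ the parameter space is convex, and the read probabilities are positive and analytic. If their Jacobian were nowhere injective, the constant rank theorem would give an open set of unidentifiable parameters. Hence it is injective off a null set. For multinomial sampling, smooth positive cell probabilities, an injective Jacobian, and identifiability on a compact set imply the stated conclusions (12). ∎

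## Interpretation

A single fixed-primer channel cannot reveal exchange, because a one-conformation model fits it exactly. With unlimited reads, the product of the estimated modification rate and relative reactivity of site $k$ in ref. 2 converges to

$$\log\frac{\Phi_Q(cv_{k-1})}{\Phi_Q(cv_k)}=c\,\pi\cdot\theta_k-\frac{c^2}{2}\big[\operatorname{Var}(L\cdot v_k)-\operatorname{Var}(L\cdot v_{k-1})\big]+O(c^3), \tag{9}$$

where $v_0=0$. The leading term is the population average. The later terms arise because molecules that let RT reach site $k$ have tended to spend their time in conformations that protect the preceding sites. The dependence of corrected profiles on dose, which might be taken for a failure of the correction, is thus where the kinetic information lies.

Identifiability does not make all rates equally easy to measure. Replace $Q$ by $\kappa Q$. As $\kappa\to\infty$, we have $\operatorname{Var}(L\cdot x)=O(1/\kappa)$, so the read probabilities are within $O(1/\kappa)$ of those of a single conformation. The relative entropy per read is $O(\kappa^{-2})$, and at least order $\kappa^2$ reads are needed to distinguish the two. As $\kappa\to0$, a jump has probability $O(\kappa)$, and at least order $\kappa^{-2}$ reads are needed to distinguish the model from a static mixture. The exposure should be comparable to the lifetimes of interest.

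## Discussion

To our knowledge, earlier analyses of probing reads have not established identifiability of exchange rates. Generic identifiability of static mixtures from complete adduct patterns follows from the theory of latent class models (13). Markov-modulated Poisson processes have been studied when event times are observed (14), and single-molecule fluorescence uses histograms of time-averaged signals to estimate rates (15).

The closest mathematical work is that of Pemmasani (16), who studies what the full occupation law of a finite chain determines, in terms of time reversal, principal minors, and the rational function in Eq. **6**. We claim no novelty for the passage from that function to the rates. In a probing experiment, however, the occupation law is not available. One sees finitely many values of its Laplace transform, at arguments that are themselves unknown. Our contribution is to recover the law and the arguments together from the smallest possible number of channels.

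The proof borrows from several sources. The transcendence argument is due to Ax (17), in the form given by Rosenlicht (18). Passing a normal vector from the true model to a competitor parallels Connelly's use of stresses in generic global rigidity (19). The count in Eq. **7** is in the spirit of Sontag's bound on the number of experiments (20), although that bound grows with the total number of parameters, and hence with $n$.

The assumptions limit the scope of the results. Constant concentration describes a stable reagent followed by a quench, and does not cover a reagent that hydrolyzes substantially during exposure. Adducts must not cause refolding. Uniqueness holds among models with at most $K$ states, so $K$ is recovered as the smallest number that fits. Some restriction of this kind is necessary, because a state can always be split into identical copies. We have not analyzed experimental data, and we give neither finite-sample error bounds nor an efficient method for globally maximizing Eq. **3**.

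## SI Text

Throughout, $Q$ is irreducible and $K\ge2$. Where $D(x)\ne0$, let $\lambda_a(x)$ be the eigenvalues of $Q-X$, let $\Pi_a(x)$ be their spectral projectors, and put $\rho_a=\pi^T\Pi_a\mathbf 1$. These are branches of algebraic functions. Analytic continuation permutes the $\rho_a$ together with the $\lambda_a$. We have

$$\Phi_Q=\sum_a\rho_ae^{\lambda_a},\qquad\sum_a\rho_a=1,\qquad\sum_a\rho_a\lambda_a=-\pi\cdot x. \tag{S1}$$

Adding $t\mathbf 1$ to $x$ subtracts $t$ from every $\lambda_a$ and leaves every $\rho_a$ unchanged.

Let $\operatorname{gap}(x)=\min_{a\ne b}|x_a-x_b|$ for $x\in\mathbb C^K$. When the gap is large, perturbation of the diagonal matrix $-X$ gives holomorphic branches, with *asymptotic labels*, such that

$$\lambda_a=-x_a+Q_{aa}+O(1/\operatorname{gap}),\qquad\rho_a=\pi_a+O(1/\operatorname{gap}). \tag{S2}$$

By Cauchy's estimates, the gradients of the error terms also tend to zero. Eqs. **S1** and **S2** hold for reducible stationary chains as well.

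### Independence of the channels

**Lemma 1.** *(a) $D$ is squarefree, and $D(x)$ and $D(\beta x)$ are coprime for every real $\beta>1$. (b) Two channels with equal offsets and different doses are separated. Two channels with any fixed doses are separated for almost every difference of their offsets.*

*Proof:* The top-degree part of $D$ is $\prod_{a<b}(x_a-x_b)^2$. If $h$ is an irreducible factor of $D$ over $\mathbb C$, its top-degree part is therefore divisible by some $x_a-x_b$. Choose $w$ with $w_a=w_b=0$ and with distinct positive integers as its other coordinates. Restrict to $x=R(\tau e_a+w)$, where $e_a$ is a coordinate vector and $R$ is large.

By Hurwitz's theorem, $D$ has exactly two zeros $\tau$ in $|\tau|<1/2$, counted with multiplicity. Both tend to zero as $R\to\infty$, and at least one is a zero of $h$.

Neither zero is real. Indeed, for real $|\tau|<1/2$, the $K-2$ Gershgorin discs of $Q-X$ with indices other than $a,b$ are isolated and lie to the left of the remaining two. Each contains one simple eigenvalue. One of the other two eigenvalues has the largest real part, and is simple by the Perron–Frobenius theorem. All eigenvalues are then simple.

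Because $D$ has real coefficients, the two zeros are distinct complex conjugates. They are simple, so $h^2\nmid D$. Their common modulus $m(R)$ is positive and tends to zero. If $h$ also divided $D(\beta x)$, we would have $m(\beta R)=m(R)$ for all large $R$, which is impossible. This proves (a) and the first claim of (b).

For the second claim, write $x_j=\beta x_i+q$, with $\beta=c_j/c_i$ and $q=c_j(p_j-p_i)$. Fix a zero $x^h$ of each irreducible factor $h$ of $D$. If $h(x)$ divides $D(\beta x+q)$, then $D(\beta x^h+q)=0$, which confines $q$ to a null set. The vectors $q$ with a repeated coordinate also form a null set. ∎

The sum of the reactivity vectors over an informative run is a surjective linear function of $\Theta$. Lemma 1 therefore gives the separation used in Theorems 1 and 3.

Now fix separated channels and a complex ball $U$ on which no $D(x_j(v))$ vanishes. Write $\lambda_{ja}(v)$ and $\rho_{ja}(v)$ for the branches of channel $j$ on $U$.

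**Lemma 2.** *(a) Any choice of one permutation of the branches for each channel is realized by continuation along a loop. (b) If $t_{ja}$ are constants and either $\sum_{j,a} t_{ja}\lambda_{ja}$ or $\sum_{j,a} t_{ja}\rho_{ja}$ is constant, then for each $j$ the number $t_{ja}$ is independent of $a$.*

*Proof:* The polynomial $\Delta(x)=\det(X-Q)$ has degree one in each variable, so two factors of it must involve disjoint variables. Suppose that both are nonconstant. Since $\Delta(0)=0$, one factor vanishes at zero. Then $\partial_b\Delta(0)=0$ for any variable $x_b$ of the other. But this derivative is a principal minor of $-Q$ of order $K-1$, which is positive by the Markov chain tree theorem. Hence $\Delta$ is irreducible. So is the characteristic polynomial $\Delta(x+z\mathbf 1)$, and continuation is transitive on the branches of each channel.

The fundamental group of the complement of $\{\prod_jD(x_j(v))=0\}$ in $\mathbb C^K$ is generated by loops that circle once around a general point of one component. By Lemma 1(a) and separation, exactly one discriminant vanishes at such a point, and it vanishes simply. The loop thus transposes two branches in one channel and fixes all others. The monodromy group is consequently a product over channels of transitive groups generated by transpositions. Each such group is the full symmetric group, proving (a).

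For (b), continue the relation along a loop that exchanges only $a$ and $b$ in channel $j$, and subtract. This gives $(t_{ja}-t_{jb})(\lambda_{ja}-\lambda_{jb})=0$, or the same equation for $\rho$. The eigenvalues are distinct. If $\rho_{ja}\equiv\rho_{jb}$, then (a) would make every branch of $\rho$ equal to $1/K$. This is impossible, because the branch belonging to the Perron eigenvalue tends to 1 as $x\to0$. ∎

In particular, the differences $\lambda_{ja}-\lambda_{jK}$, for all $j$ and $a<K$, are linearly independent modulo constants. Also, $\rho_{j1},\dots,\rho_{jK}$ are linearly independent over $\mathbb C$, because their sum is 1.

### Independence of exponentials

Let $\mathcal M$ be the field of meromorphic functions on $U$, and let $\mathcal A$ be the subfield of functions algebraic over $\mathbb C(v)$. Let $d:\mathcal M\to\Omega_{\mathcal M/\mathbb C}$ be the universal (Kähler) derivation. It obeys the chain rule for algebraic functions, but not for the exponential. For holomorphic $\mu$, put

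$$\omega(\mu)=e^{-\mu}\,d(e^\mu)-d\mu .$$

The map $\omega$ is $\mathbb Q$-linear and vanishes on constants. The next lemma is due to Ax (17), and we include its proof for completeness.

**Lemma 3.** *If holomorphic functions $\mu_1,\dots,\mu_s$ are $\mathbb Q$-linearly independent modulo constants, then the $\omega(\mu_i)$ are linearly independent over $\mathcal M$. If also $\mu_i\in\mathcal A$, then the $e^{\mu_i}$ are algebraically independent over $\mathcal A$.*

*Proof:* Each partial derivative $\partial_b$ acts on differentials by $f\,dh\mapsto(\partial_bf)\,dh+f\,d(\partial_bh)$, and this action annihilates $\omega(\mu)$. Apply it to a shortest relation $\sum f_i\omega(\mu_i)=0$, normalized so that one coefficient is 1. Minimality shows that all $f_i$ are constant.

Write $f_i=\sum_lt_ln_{il}$, with integers $n_{il}$ and $\mathbb Q$-independent constants $t_l$. The relation becomes $\sum_lt_l\,du_l/u_l=d(\sum_if_i\mu_i)$, where $u_l=\exp\sum_in_{il}\mu_i$. Rosenlicht's lemma (18) states that if $\sum t_l\,du_l/u_l$ is exact and the constants $t_l$ are $\mathbb Q$-independent, then each $u_l$ is algebraic over the base field. Here this makes $u_l$ constant. All $n_{il}$ must then vanish, a contradiction.

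For the second claim, the $\partial_b$ define linear functionals on differentials that annihilate the $\omega(\mu_i)$ and are dual to the $dv_b$. The $\omega(\mu_i)$ and $dv_b$ are thus jointly independent. Each $d\mu_i$ lies in the span of the $dv_b$, so the $d(e^{\mu_i})$ and $dv_b$ are independent too. Hence the $e^{\mu_i}$ and $v_b$ are algebraically independent. ∎

It follows that exponentials of holomorphic elements of $\mathcal A$ that are distinct modulo constants are linearly independent over $\mathcal A$.

**Lemma 4.** *(a) For at most $K$ separated channels, the gradients $\nabla F_j$ are linearly independent off a proper analytic subset. (b) For $K+1$ separated channels and constants $\xi_{ja}$, suppose that the square matrix with rows*

$$\Big(\nabla F_j,\ \sum_a\xi_{ja}\rho_{ja}e^{\lambda_{ja}}\Big),\qquad0\le j\le K,$$

*is singular throughout $U$. Then $\xi_{0a}$ is independent of $a$.*

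*Proof:* We begin with (b). Row $j$ is the sum over $a$ of $e^{\lambda_{ja}}$ times

$$\big(\nabla\rho_{ja}+\rho_{ja}\nabla\lambda_{ja},\ \xi_{ja}\rho_{ja}\big). \tag{S3}$$

Expand the determinant by choosing an index $a_j$ in each row. By Lemma 2(b), the exponents $\sum_j\lambda_{ja_j}$ are distinct modulo constants. Every determinant formed from the rows in Eq. **S3** must therefore vanish identically.

Fix $a_0,\dots,a_K$. By Lemma 2(a), we can continue this identity to the region of large gaps so that the chosen branches acquire any asymptotic labels $b_j$. The constants $\xi_{ja_j}$ do not change. By Eq. **S2**, row $j$ tends to $\pi_{b_j}(-c_je_{b_j},\xi_{ja_j})$. Taking $b_0=b_1=1$ and $b_j=j$ for $j\ge2$ gives $c_1\xi_{0a_0}=c_0\xi_{1a_1}$. Since $a_0$ and $a_1$ were arbitrary, (b) follows.

For (a), number the channels $1,\dots,m$ and expand $\det(\partial_bF_j)_{j,b\le m}$ in the same way. After continuation to the labels $b_j=j$, a coefficient tends to $\prod_j(-c_j\pi_j)\ne0$. The minor is therefore a nonzero entire function. ∎

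### Proof of Theorem 2

Write $F'_j(u)=\Phi_{Q'}(c_j(u+p'_j))$. Primes always refer to the second model. Extend $g$ holomorphically to a small complex ball $U$ with real center.

By Lemma 4(a), we may choose $U$ so that $(F_0,\dots,F_K)$ has Jacobian rank $K$ on it. The chain rule applied to Eq. **5** then forces $K'=K$ and makes the Jacobian of $g$ invertible. We may therefore choose $U$ so that the discriminants of both models are nonzero on it. Let $\lambda'_{ja}$ and $\rho'_{ja}$ be the branches of the second model at $x'_j=c_j(g+p'_j)$, regarded as functions on $U$.

**Step 1: the differences $g_a-g_K$ are algebraic.** Choose a nonzero $\alpha\in\mathcal M^{K+1}$ with $\sum_j\alpha_j\nabla F_j=0$. Because the Jacobian of $g$ is invertible, $\sum_j\alpha_j(\nabla F'_j)(g)=0$ as well. Because $\sum_b\partial_bF_j=-c_jF_j$, we also have $\sum_j\alpha_jc_jF_j=0$.

Eq. **S1** and the algebraic chain rule give

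$$dF_j=\sum_a\rho_{ja}e^{\lambda_{ja}}\omega(\lambda_{ja})+\sum_b\partial_bF_j\,dv_b .$$

The corresponding formula holds for $F'_j(g)$, with $dg_b$ in place of $dv_b$. Equate the two, multiply by $\alpha_j$, and sum. The terms in $dv_b$ and $dg_b$ disappear, leaving

$$\sum_{j,a}\alpha_j\rho_{ja}e^{\lambda_{ja}}\,\omega(\lambda_{ja})=\sum_{j,a}\alpha_j\rho'_{ja}e^{\lambda'_{ja}}\,\omega(\lambda'_{ja}). \tag{S4}$$

Express all exponents in a $\mathbb Q$-basis modulo constants. By Lemma 3, the coefficients of each basis element agree on the two sides. Eq. **S4** therefore remains true when $\omega$ is replaced by any $\mathbb C$-linear map $\ell:\mathcal M\to\mathbb C$ that vanishes on constants.

Take $\ell=\ell_0\circ\partial$, where $\ell_0$ is any $\mathbb C$-linear functional and $\partial$ is any $\mathbb C$-derivation of $\mathcal M$ that annihilates all $g_b-g_K$. The function $\lambda'_{ja}+c_jg_K$ is algebraic in these differences, so $\ell(\lambda'_{ja})=-c_j\ell(g_K)$. The right side of Eq. **S4** becomes $-\ell(g_K)\sum_j\alpha_jc_jF_j=0$.

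Thus $\alpha$ is a left null vector of the matrix in Lemma 4(b), with $\xi_{ja}=\ell(\lambda_{ja})$. As $\ell_0$ is arbitrary, $\partial(\lambda_{0a}-\lambda_{0K})=0$ for all $a$.

In characteristic zero, an element annihilated by all derivations over a subfield is algebraic over that subfield. The $K-1$ functions $\lambda_{0a}-\lambda_{0K}$ are therefore algebraic over the field generated by the $K-1$ functions $g_b-g_K$. They are algebraically independent, because their gradients are independent at large gaps. Comparing transcendence degrees shows that the $g_b-g_K$ are in turn algebraic over them, and so lie in $\mathcal A$.

**Step 2: the exponentials match up to constants.** Fix any two channels and rename them 0 and 1, with $c_1\ge c_0$. Until the last paragraph of the proof, $j\in\{0,1\}$.

Put $\delta=K^{-1}\sum_a(g_a-v_a)$. By Step 1, $g-\delta\mathbf 1$ has coordinates in $\mathcal A$. Hence $\rho'_{ja}$ and $\tilde\lambda_{ja}=\lambda'_{ja}+c_j\delta$ lie in $\mathcal A$, and

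$$H_j:=\sum_a\rho'_{ja}e^{\tilde\lambda_{ja}}=e^{c_j\delta}F_j .$$

Eliminating $\delta$ gives

$$c_1\nabla\log(H_0/F_0)=c_0\nabla\log(H_1/F_1). \tag{S5}$$

Let $\mu_1,\dots,\mu_s$ be a $\mathbb Z$-basis, modulo constants, of the group generated by the $\lambda_{ja}$ and $\tilde\lambda_{ja}$. By Lemma 3, $\mathcal R=\mathcal A[e^{\pm\mu_1},\dots,e^{\pm\mu_s}]$ is a Laurent polynomial ring. It has unique factorization, contains $F_j$ and $H_j$, and is preserved by each $\partial_b$. We use the fact that the Newton polytope of a product is the Minkowski sum of those of the factors.

An irreducible $P\in\mathcal R$ cannot divide all of its partial derivatives. To see this, multiply $P$ by a unit so that its constant term is 1. Differentiation does not enlarge the Newton polytope, so $\partial_bP=uP$ forces $u\in\mathcal A$. The constant terms then give $u=0$. If this held for all $b$, then $P$ would be constant.

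Let $o_j$ be the order of $H_j/F_j$ at $P$. Eq. **S5** shows that $(c_1o_0-c_0o_1)\partial_bP/P$ has no pole at $P$ for any $b$. Hence $c_1o_0=c_0o_1$, and the two orders have the same sign.

No $\rho_{ja}$ vanishes identically. By Lemma 2(b), the Newton polytope of $F_j$ is thus a simplex of dimension $K-1$, and the direction spaces $E_0,E_1$ of the two simplices meet only in zero. Consequently, no irreducible element has a Newton polytope parallel to both $E_0$ and $E_1$.

Negative orders would make $P$ divide both $F_0$ and $F_1$, which is now excluded. So $F_j$ divides $H_j$. Since $H_j$ has at most $K$ terms, its Newton polytope also has direction space $E_j$. Positive orders would make $P$ divide both $H_0$ and $H_1$, which is excluded for the same reason.

Therefore $H_j/F_j$ is a unit, that is, an element of $\mathcal A$ times a monomial. The $K$ exponents of $H_j$ are then a common translate of those of $F_j$, modulo constants. By the definition of $\delta$, the difference of traces $\sum_a(\tilde\lambda_{ja}-\lambda_{ja})$ is constant, so the monomial is trivial. After renumbering branches, there are constants $\kappa_{ja}$ such that

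$$\tilde\lambda_{ja}=\lambda_{ja}+\kappa_{ja},\qquad\rho'_{ja}=e^{c_j\delta}w_{ja}\rho_{ja},\qquad w_{ja}=e^{-\kappa_{ja}}. \tag{S6}$$

**Step 3: the eigenvalues and weights agree.** Summing the middle equation in Eq. **S6** gives $y_j:=\sum_aw_{ja}\rho_{ja}=e^{-c_j\delta}$. Hence $c_1\nabla y_0/y_0=c_0\nabla y_1/y_1$.

Continue this identity along a loop that transposes two branches of channel 0 and fixes those of channel 1. The logarithmic gradient of $y_0$ is unchanged, so $y_0$ is multiplied by a constant. By linear independence of the $\rho_{0a}$, the transposition multiplies the vector $(w_{0a})$ by that constant, which must be $\pm1$.

If $K\ge3$, a nonzero coordinate is fixed, so the constant is 1. If $K=2$, both models have real eigenvalues at real $v$, because their off-diagonal entries are nonnegative. Then $w_{0a}>0$, and again the constant is 1. Thus $w_{0a}$ is independent of $a$, and likewise $w_{1a}$.

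It follows that $\delta$ is constant and $w_{ja}=e^{-c_j\delta}$. In particular, $g$ is algebraic, $\rho'_{ja}=\rho_{ja}$, and the differences $t_{ja}=\lambda'_{ja}-\lambda_{ja}$ are constants with $e^{t_{ja}}=1$. The last identity in Eq. **S1** gives

$$\sum_at_{ja}\rho_{ja}=c_j(\pi\cdot v-\pi'\cdot g)+\text{constant}.$$

So $c_1\sum_at_{0a}\rho_{0a}-c_0\sum_at_{1a}\rho_{1a}$ is constant, and Lemma 2(b) makes $t_{ja}$ independent of $a$. The sum $\sum_at_{ja}$ is a difference of traces and is real at real $v$. Hence $t_{ja}=0$. We have shown that

$$\lambda'_{ja}=\lambda_{ja},\qquad\rho'_{ja}=\rho_{ja}. \tag{S7}$$

**Step 4: $g$ is affine.** Use $x=x_0$ as the variable, and regard $x'=x'_0$ as an algebraic function of $x$. Then $x_1=Tx=\beta x+q$ and $x'_1=\beta x'+q'$, with $\beta=c_1/c_0\ge1$ and real vectors $q,q'$. Order the true states so that $q_1\le\dots\le q_K$, and define the convex domain

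$$\mathcal U=\{x\in\mathbb C^K:\operatorname{Re}(x_{a+1}-x_a)>R\text{ for all }a<K\}.$$

We have $T\mathcal U\subseteq\mathcal U$. By separation, either $\beta>1$ or $q$ is strictly increasing, so $\operatorname{gap}(T^kx)\to\infty$ for every $x\in\mathcal U$.

Say that $u$ *matches* $x$ if $Q'-\operatorname{diag}(u)$ and $Q-X$ have the same characteristic polynomial. By Gershgorin's theorem, there is a constant $C_0$ such that, for large $R$, any match of $x\in\mathcal U$ is within $C_0$ of $x$ in maximum norm after a relabeling. Put $s_a=Q'_{aa}-Q_{aa}$. Fix $C>\beta C_0+\|q\|+\|q'\|+\|s\|$, valid for all labelings.

For large $R$ and each labeling, every $x\in\mathcal U$ has exactly one match $\Xi(x)$ within distance $C$. Indeed, in that ball matching means equality of the eigenvalues with corresponding asymptotic labels. By Eq. **S2**, this is the equation

$$u=x+s+\varphi'(u)-\varphi(x),$$

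where the error terms $\varphi,\varphi'$ and their derivatives tend to zero with increasing gap. The right side is a contraction of the ball. Its fixed point is holomorphic in $x$, and $\varepsilon(x):=\Xi(x)-x-s$ tends to zero as the gap grows.

Continue the algebraic function $x'$ to a small ball in $\mathcal U$. The matching relations from Eq. **S7** are polynomial identities, so they persist. After a relabeling, $x'$ is within $C_0$ of $x$ on this ball, and so $x'=\Xi(x)$. Moreover, $\beta x'+q'$ matches $Tx$ and is within $C$ of it. Hence

$$\Xi(Tx)=\beta\,\Xi(x)+q'$$

on the ball, and therefore throughout $\mathcal U$. This says that $\varepsilon(Tx)-\beta\varepsilon(x)$ is constant. Letting the gap grow shows that the constant is zero. Then $\varepsilon(x)=\beta^{-k}\varepsilon(T^kx)\to0$, so $\varepsilon$ vanishes identically. Continuing back to $U$ gives $x'_j=x_j+s$ for $j=0,1$.

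**Step 5: the shift is zero.** Put $A=Q'-\operatorname{diag}(s)$. By Eq. **S7**,

$$\det(X-A)=\det(X-Q),\qquad\pi'^T(X-A)^{-1}\mathbf 1=\pi^T(X-Q)^{-1}\mathbf 1$$

on an open set, and hence identically. The expansion in Eq. **8** gives $\pi'=\pi$ and $J'_{ab}+J'_{ba}=J_{ab}+J_{ba}$ for $a\ne b$. By stationarity, summing over $b\ne a$ gives $-2\pi_aQ'_{aa}=-2\pi_aQ_{aa}$. Thus $s=0$, which proves Eq. **6** and the equality $g+p'_j=v+p_j$ for our two channels.

The two channels were arbitrary. The relabeling is determined by the Jacobian of $g$, so it is the same for every pair. ∎

---

1. Weeks KM (2010) Advances in RNA structure analysis by chemical probing. *Curr Opin Struct Biol* 20:295–304.
2. Aviran S, et al. (2011) Modeling and automation of sequencing-based characterization of RNA structure. *Proc Natl Acad Sci USA* 108:11069–11074.
3. Aviran S, Lucks JB, Pachter L (2011) RNA structure characterization from chemical mapping experiments. arXiv:1106.5061.
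4. Li B, Tambe A, Aviran S, Pachter L (2017) PROBer provides a general toolkit for analyzing sequencing-based toeprinting assays. *Cell Syst* 4:568–574.
5. Li H, Aviran S (2018) Statistical modeling of RNA structure profiling experiments enables parsimonious reconstruction of structure landscapes. *Nat Commun* 9:606.
6. Tomezsko PJ, et al. (2020) Determination of RNA structural diversity and its role in HIV-1 RNA splicing. *Nature* 582:438–442.
7. Morandi E, et al. (2021) Genome-scale deconvolution of RNA structure ensembles. *Nat Methods* 18:249–252.
8. Olson SW, et al. (2022) Discovery of a large-scale, cell-state-responsive allosteric switch in the 7SK RNA using DANCE-MaP. *Mol Cell* 82:1708–1723.
9. Sacco G, Li J, Smyth RP, Sanguinetti G, Bussi G (2025) MERGE-RNA: A physics-based model to predict RNA secondary structure ensembles with chemical probing. arXiv:2512.20581.
10. Mortimer SA, Weeks KM (2008) Time-resolved RNA SHAPE chemistry. *J Am Chem Soc* 130:16178–16180.
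11. van den Dries L, Miller C (1996) Geometric categories and o-minimal structures. *Duke Math J* 84:497–540.
12. Birch MW (1964) A new proof of the Pearson–Fisher theorem. *Ann Math Stat* 35:817–824.
13. Allman ES, Matias C, Rhodes JA (2009) Identifiability of parameters in latent structure models with many observed variables. *Ann Stat* 37:3099–3132.
14. Rydén T (1996) On identifiability and order of continuous-time aggregated Markov chains, Markov-modulated Poisson processes, and phase-type distributions. *J Appl Probab* 33:640–653.
15. Gopich IV, Szabo A (2010) FRET efficiency distributions of multistate single molecules. *J Phys Chem B* 114:15221–15226.
16. Pemmasani A (2026) What the occupation law of a finite Markov chain determines: Time reversal and principal minors. arXiv:2611.14587.
17. Ax J (1971) On Schanuel's conjectures. *Ann Math* 93:252–268.
18. Rosenlicht M (1976) On Liouville's theory of elementary functions. *Pacific J Math* 65:485–492.
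19. Connelly R (2005) Generic global rigidity. *Discrete Comput Geom* 33:549–563.
20. Sontag ED (2002) For differential equations with r parameters, 2r+1 experiments are enough for identification. *J Nonlinear Sci* 12:553–583.
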